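# The Optimal Order of Sum-Product NML Computation for Tree-Structured Multinomial Bayesian Networks

Claude

*Autonomous unpublished manuscript*

The normalized maximum likelihood (NML) distribution of a Bayesian forest can be computed in time polynomial in the sample size $n$, but the order of the polynomial grows with the number of values of the variables. For $K$-valued variables, the published orders are $K^2-1$ and $3K-3$. We determine the optimal worst-case order for sum-product algorithms, which use no subtraction and no special identities of the numbers $h^h/h!$. It is $3$ for $K=2$ and $2K-2$ for every $K\ge3$. The lower bound is unconditional and already holds for a chain of six variables. For unrestricted exact algorithms, we show that the order cannot be made independent of $K$ unless FPT = W[2], even when only one variable is nonbinary. On such trees, our algorithm has the optimal order up to an additive constant, unless CNF satisfiability with unbounded clause width can be solved exponentially faster than by exhaustive search.

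## 1. INTRODUCTION

Selecting a model class by the *minimum description length* principle requires a code length for the data under each competing class. The code with the smallest worst-case regret is given by the *normalized maximum likelihood* (NML) distribution [1, 2]. Its normalizing term is a sum over all datasets of the observed size $n$, and the cost of this sum decides which model classes can be used.

The sum can be evaluated in linear time for one multinomial variable [3] and in quadratic time for naive Bayes [4]. Kontkanen, Wettig, and Myllymäki [5] gave a polynomial-time algorithm for all *Bayesian forests*. At an inner node with $K_i$ values, it lists $O(n^{K_iK_{\mathrm{pa}(i)}-1})$ frequency tables. Mononen and Myllymäki [6] used generating polynomials to obtain $O(n^{2K+L-3})$, where $K$ and $L$ are the largest alphabet sizes of two types of variables.

How much further the order can fall has remained unclear. In [5], the hardness of counting tables with given margins [7] is offered as evidence that the dependence on the alphabets is unavoidable. That problem is now known to be hard even for unary margins [8]. Its instances, however, are encoded in the margins, whereas the NML normalizer sums over all margins. We know of no published lower bound on the order for NML itself.

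In this paper, we give a faster algorithm and two lower bounds. The first shows that our algorithm has exactly the optimal worst-case order among *sum-product algorithms*, a class that contains the message passing of [5]. When all variables have $K$ values, the orders are as follows.

| | $K=2$ | $K=3$ | $K=4$ | $K\ge3$ |
|---|---|---|---|---|
| Algorithm of [5] | 3 | 8 | 15 | $K^2-1$ |
| Algorithm of [6] | 3 | 6 | 9 | $3K-3$ |
| Sum-product optimum (this paper) | 3 | 4 | 6 | $2K-2$ |

The second lower bound is conditional, but applies to every exact algorithm. We encode a search over $K$-tuples in the shape of a tree whose root has $K$ values and whose other variables are all binary.

Section 2 fixes the notation and the model of computation. Section 3 presents the algorithm and the matching lower bound, and Section 4 treats unrestricted algorithms. Section 5 concludes. The longer proofs are collected in the appendix.

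## 2. NML FOR BAYESIAN FORESTS

### 2.1. The model family

Let $\mathcal G$ be a rooted forest on variables $X_1,\dots,X_m$, where $X_i$ has $K_i\ge2$ values. We write $\mathrm{pa}(i)$ for the parent of node $i$ and $\mathrm{ch}(i)$ for its children. A node is *inner* if it has both a parent and a child. Each variable has an arbitrary multinomial distribution for each value of its parent, and the $n$ data vectors are i.i.d. If $\hat P(\mathbf x^n)$ is the maximized likelihood, the NML distribution is $\hat P(\mathbf x^n)/\mathcal C(\mathcal G,n)$, where

$$\mathcal C(\mathcal G,n)=\sum_{\mathbf x^n}\hat P(\mathbf x^n).\tag{1}$$

The *width* of $\mathcal G$ is the largest value of $K_i+K_{\mathrm{pa}(i)}$ over its inner nodes, or $4$ if there are none. Subscripts on $O$ and $\Omega$ indicate what the hidden constants may depend on.

### 2.2. The recursion

Put $b_h=h^h/h!$, with $b_0=1$, and $B(z)=\sum_{h=0}^n b_hz^h$. For a vector or table $F$ of nonnegative integers, let $b(F)$ be the product of $b_h$ over its entries $h$.

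Fix the data column of the parent of $X_i$, with frequency vector $\lambda$, and a $K_{\mathrm{pa}(i)}\times K_i$ table $F$ with row sums $\lambda$. There are $\prod_k\lambda_k!/\prod_{k,l}F_{kl}!$ columns for $X_i$ that produce this table. Each has maximized conditional likelihood $\prod_{k,l}(F_{kl}/\lambda_k)^{F_{kl}}$. The product of these two numbers is $b(F)/b(\lambda)$. Hence the sum over the subtree of $X_i$, called its *message*, satisfies

$$\mathcal L_i(\lambda)=\frac1{b(\lambda)}\sum_{F:\ \mathrm{row}(F)=\lambda}b(F)\prod_{j\in\mathrm{ch}(i)}\mathcal L_j(\mathrm{col}(F)).\tag{2}$$

For a root we take $\lambda=(n)$, and $\mathcal C(\mathcal G,n)$ is the product of the root messages. This is the recursion of [5]. The table weights are missing from its equation (47) as printed, which does not affect the number of terms.

### 2.3. Sum-product algorithms

If $b_1,\dots,b_n$ are regarded as indeterminates, (2) defines $\mathcal C(\mathcal G,n)$ as a Laurent polynomial. A *sum-product algorithm* is a straight-line program that computes this Laurent polynomial by binary additions and multiplications. Its inputs are the $b_h$, their reciprocals, and positive real constants.

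The program may depend on $\mathcal G$ and $n$ in any way. It need not pass messages or follow the forest, and it may exploit symmetries and reuse intermediate results. The algorithm of [5] is of this kind when its multinomial terms are precomputed by convolution, which does not change its order.

## 3. THE OPTIMAL ORDER FOR SUM-PRODUCT ALGORITHMS

Define

$$\kappa(4)=3,\qquad \kappa(5)=4,\qquad \kappa(N)=N-2\quad(N\ge6).\tag{3}$$

### 3.1. The algorithm

Consider an inner node $i$. Write $K=K_{\mathrm{pa}(i)}$, $K'=K_i$, and $\varphi(\mu)=\prod_{j\in\mathrm{ch}(i)}\mathcal L_j(\mu)$. As in [6], we use generating polynomials. With one variable $x_k$ per row and one variable $y_l$ per column, (2) reads

$$b(\lambda)\mathcal L_i(\lambda)=[x^\lambda y^0]\Big(\sum_\mu\varphi(\mu)y^{-\mu}\Big)\prod_{k,l}B(x_ky_l).\tag{4}$$

Algorithm 1 orders the factors so that two columns are eliminated in the same step in which the last two rows enter. Terms of $U$ with a positive power of some $y_l$ are discarded throughout.

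> 1: $U:=\sum_\mu\varphi(\mu)y^{-\mu}$
> 2: **for** $3\le k\le K$ and $1\le l\le K'$ **do** $U:=U\cdot B(x_ky_l)$
> 3: $W:=B(x_1y_1)B(x_1y_2)B(x_2y_1)B(x_2y_2)$
> 4: $U:=[y_1^0y_2^0](U\cdot W)$
> 5: **for** $k=1,2$ and $3\le l\le K'$ **do** $U:=U\cdot B(x_ky_l)$
> 6: Output $\mathcal L_i(\lambda)=[x^\lambda y^0]U/b(\lambda)$ for every $\lambda$

Algorithm 1: The message of an inner node.

**Theorem 1.** *For every forest of width at most $N$, there is a sum-product algorithm for $\mathcal C(\mathcal G,n)$ with $O_N(mn^{\kappa(N)})+O(n^2\sum_i\log K_i)$ operations.*

*Proof.* Algorithm 1 is correct by (4). At all times $U$ involves at most $s=K+K'-2$ variables, and the absolute values of the exponents in each term sum to $n$. Thus $U$ has $O(n^{s-1})$ terms, and each multiplication in lines 2 and 5 costs $O(n^s)$. Line 3 costs $O(n^4)$. In line 4, a term of $U$ determines the $y$-exponents of the matching terms of $W$, which leaves at most $n+1$ of them. The total is $O_N(n^s+n^4)$. When $K=K'=2$, we instead list the $O(n^3)$ tables.

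A leaf $i$ sends $\prod_k\ell_i(\lambda_k)$, where $\ell_i(h)=[z^h]B(z)^{K_i}/b_h$. Repeated squaring gives all $\ell_i(h)$ in $O(n^2\log K_i)$ operations. A root $i$ without inner children contributes

$$b_n^{-1}[z^n]\Big(\sum_hb_hz^h\prod_{j\in\mathrm{ch}(i)}\ell_j(h)\Big)^{K_i},$$

which is computed in the same way. Every other node with children has at most $N-2$ values, so the remaining products and sums fit within the bound. □

### 3.2. The lower bound

**Theorem 2.** *For $N\ge4$, let $\mathcal G_N$ be the chain $X_1\to\dots\to X_6$ in which $X_3$ has $\lceil N/2\rceil$ values and the other variables have $\lfloor N/2\rfloor$ values. This chain has width $N$, and every sum-product algorithm for $\mathcal C(\mathcal G_N,n)$ has $\Omega_N(n^{\kappa(N)})$ operations.*

The proof is given in the appendix. Theorems 1 and 2 determine the optimal order for every width. In particular, the cubic order of [5] is optimal in this model for binary forests.

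The proof counts how many monomials can use one gate, a method due to Jerrum and Snir [9]. Komarath, Pandey, and Rahul [10] used it to show that tree-width determines the monotone complexity of homomorphism polynomials. Here the monomials are integer flows, and the relevant quantity is the matroid tree-width of Hliněný and Whittle [11], which we bound below for the cographic matroid of a complete graph. We must also handle the fact that all cells share the same inputs, and that these occur with negative powers. Reciprocal inputs are studied in general in [12].

## 4. UNRESTRICTED ALGORITHMS

### 4.1. The effect of subtraction

The restriction in Theorem 2 cannot be dropped. The three-way splitting of Nešetřil and Poljak [13], combined with fast matrix multiplication [14], gives order $1.59K+O(1)$.

**Theorem 3.** *If every non-leaf variable has at most $K$ values, then $\mathcal C(\mathcal G,n)$ can be computed with $O_K(mn^{2.38\lceil2K/3\rceil})+O(n^2\sum_i\log K_i)$ rational arithmetic operations.*

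The proof is given in the appendix.

### 4.2. Trees with one nonbinary variable

Let $\mathcal T_K$ consist of the trees of depth at most four whose root has $K$ values and whose other variables are binary. Their width is at most $K+2$. For $K\ge4$, Theorem 1 therefore uses $O_K(mn^K)$ operations. Each intermediate value is a sum of at most $(n+1)^{O_K(m)}$ products of $O_K(m)$ numbers $b_h^{\pm1}$, so the bit complexity is $O_K(m^{O(1)}n^{K+O(1)})$.

An instance of *hitting tuple counting* consists of $K\ge2$ and at most $q$ subsets of $\{0,\dots,q-1\}$. The task is to count the ordered $K$-tuples, with repetitions allowed, that have an entry in every given subset.

**Theorem 4.** *There are an absolute constant $c\ge3$ and a computable function $g$ such that hitting tuples can be counted in time $g(K)q^c$, given an oracle for the exact value of $\mathcal C(\mathcal G,n)$. All queries have $\mathcal G\in\mathcal T_K$ and $n\le g(K)q$.*

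The proof is given in the appendix. Because $n$ is linear in $q$, the reduction preserves the leading term of the order.

**Corollary 5.** *Consider the exact computation of $\mathcal C(\mathcal G,n)$ for $\mathcal G\in\mathcal T_K$.*

*(i) Unless FPT = W[2], it cannot be done in time $g'(K)(m+n)^{O(1)}$ for any computable $g'$.*

*(ii) Suppose that for some $K$ it can be done in time $O(m^\alpha n^\tau)$, where $\alpha,\tau\ge0$ and $\tau<K-c(\alpha+1)$. Then, for some $\varepsilon>0$, the satisfying assignments of any CNF formula with $v$ variables and at most $2^{v/K}$ clauses can be counted in time $O(2^{(1-\varepsilon)v})$.*

*Proof.* Hitting set is W[2]-complete [15], and its universe can be padded until it is as large as the family. This gives (i).

For (ii), we follow [16]. Split the variables into $K$ nearly equal blocks, and take as elements the assignments to single blocks, so that $q=O_K(2^{v/K})$. Form one set per block, containing its assignments, and one set per clause, containing the block assignments that satisfy it. Each satisfying assignment corresponds to exactly $K!$ hitting tuples. The total time is $O(q^{c+c\alpha+\tau})$, and this exponent is less than $K$. □

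We do not assume the exponential time hypothesis, which has recently been reported to be false (see [17]). The algorithms in question concern clauses of bounded width. Part (ii) allows exponentially many clauses of arbitrary width.

## 5. CONCLUSION

For sum-product algorithms, the worst-case order of NML computation on forests of width $N$ is exactly $\kappa(N)$. Apart from the two smallest widths, the exponent $K_iK_{\mathrm{pa}(i)}-1$ of [5] becomes $K_i+K_{\mathrm{pa}(i)}-2$, and no rearrangement of sums and products improves this in the worst case. For unrestricted exact algorithms, a single nonbinary variable already forces the order to grow, under the assumptions of Corollary 5.

One gap remains. When all variables have $K$ values and subtraction is allowed, Theorem 3 gives order $1.59K+O(1)$, and we have no matching lower bound. Our results also concern exact computation only, and do not exclude faster algorithms for a few significant digits.

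## APPENDIX

## PROOFS OF THEOREMS

### Proof of Theorem 2 (sum-product lower bound)

We begin with a lemma on graphs. For a set $E'$ of edges, let $\nu(E')$ be its cycle rank, that is, the dimension of the space $V(E')$ of real circulations supported on $E'$.

A *decomposition* of a graph with edge set $E$ is a tree whose leaves are the elements of $E$ and whose other nodes have degree three. Each tree edge divides $E$ into two *sides*. Each internal node divides $E$ into three parts $E_1,E_2,E_3$, and its *cost* is

$$\nu(E)-\nu(E_1)-\nu(E_2)-\nu(E_3).\tag{A.1}$$

**Lemma 6.** *If a graph has the complete graph on $N\ge4$ vertices as a minor, then each of its decompositions has a node of cost at least $\kappa(N)$.*

*Proof.* Contracting a non-loop edge preserves $\nu(E)$ and decreases no $\nu(E_i)$. Deleting an edge decreases a $\nu(E_i)$ only if it also decreases $\nu(E)$. Neither operation increases (A.1). Restricting the decomposition to the surviving edges, we may therefore assume that the graph is complete.

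*The case $N=4$.* Take a minimal side that contains a cycle. It splits at an internal node into two acyclic parts. Its complement is also acyclic, since the graph has no two edge-disjoint cycles. This node has cost $3$.

*The case $N=5$.* Here $|E|=10$ and $\nu(E)=6$. Take a centroid node, whose parts have at most five edges each. If $\sum_i\nu(E_i)\le2$, we are done. Otherwise one of the following holds.

- Some part has cycle rank at least two. It is then a complete graph on four vertices with one edge removed. At the neighboring node that splits this part, the two pieces have total cycle rank at most one, and the complement has cycle rank one.
- All three parts contain cycles. They are then two triangles and a four-cycle. At the neighboring node that splits the four-cycle, the cycle ranks are $0,0,2$.

In both cases the neighboring node has cost at least $4$.

*The case $N\ge6$.* Let $k_i$ be the number of components of $E_i$ on all $N$ vertices, counting isolated vertices. The cost equals $2N+1-\sum_ik_i$, so we need a node with $\sum_ik_i\le N+3$.

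A graph or its complement is connected, so every tree edge has a side that is connected and spanning. If both sides of some tree edge are, then at an endpoint we have $k_1=1$ and $(N-k_2)+(N-k_3)\ge N-1$, which suffices. Otherwise, direct every tree edge toward its connected side. A sink is an internal node at which no component of any $E_i$ contains all the vertices.

At this node, each vertex lies in three components, and any two vertices share one. List the vertices so that, whenever some component contains all vertices listed so far, the next vertex lies outside one such component. The first vertex introduces three components. A later vertex introduces at most two, and it introduces two only if its third component contains all earlier vertices.

If this happens, that third component is the only one containing all listed vertices. The next vertex lies outside it, so it cannot happen again. Hence $\sum_ik_i\le3+(N-1)+1=N+3$. □

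We now prove the theorem in four steps.

*Step 1: the normalizer as a sum over flows.* By (2),

$$b_n\,\mathcal C(\mathcal G_N,n)=\sum\frac{b(F^1)\cdots b(F^5)}{b(\lambda^2)\cdots b(\lambda^5)},\tag{A.2}$$

where the sum is over tables with total $n$ such that $\mathrm{col}(F^{i-1})=\lambda^i=\mathrm{row}(F^i)$.

Form a network with a *margin arc* $(i,k)^-\to(i,k)^+$ for each $2\le i\le5$ and each value $k$ of $X_i$. Add a *cell arc* $(i,k)^+\to(i+1,l)^-$ for each cell of $F^i$. All vertices $(1,k)^+$ are identified as the source, and all vertices $(6,l)^-$ as the sink. The terms of (A.2) correspond to the nonnegative integer flows of value $n$. Let $E$ be the arc set and $d=\nu(E)$.

Contract all margin arcs, and also the cell arcs $(2,k)\to(3,k)$ and $(4,k)\to(5,k)$ for $k\le\lfloor N/2\rfloor$. The $N$ vertices of layers 3 and 4 become pairwise adjacent. Thus Lemma 6 applies to this network.

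*Step 2: separating the arcs.* Let $A\subset\mathbb R^E$ be the affine space of real flows of value one, with no sign constraints. The strictly positive flows form a nonempty open subset of $A$. No two coordinates agree identically on $A$, since for any two arcs some source-sink path uses exactly one of them.

We can therefore choose $\xi\in A$ with positive, distinct coordinates, lying in no coordinate-permuted copy $\pi A\ne A$. Choose a box $Q$ centered at $\xi$ that misses all these copies and whose coordinate intervals are positive and pairwise disjoint. Call the $e$th interval of $nQ$ the *window* of arc $e$.

Let $S$ be the set of integer points in $nA\cap nQ$. The space $nA$ contains an integer point, and $V(E)$ has an integer basis. Hence

$$|S|=\Omega_N(n^d).\tag{A.3}$$

*Step 3: simplifying the program.* Take a sum-product program for (A.2), and discard unused gates whenever they arise. We transform it three times, each time increasing its size by at most a constant factor.

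First, give $b_h$ degree $1$ if $h$ lies in the window of a cell arc, degree $-1$ if it lies in the window of a margin arc, and degree $0$ otherwise. A term of (A.2) has degree at most $|E|$. Equality holds exactly when all cell values lie in cell windows and all margin values lie in margin windows. Replace the value of every gate by its part of highest degree. As there is no cancellation, products remain products, and a sum remains a sum or becomes one of its arguments. Set the variables of degree zero to $1$. Write $z_h=b_h$ in cell windows and $z_h=1/b_h$ in margin windows. The output is now an ordinary polynomial $\sum_x\prod_ez_{x_e}$ of degree $|E|$, summed over the flows $x$ that attain equality.

Second, we remove the inputs $1/z_h$. Write each gate value $G$ as a Laurent monomial times a polynomial $G^*$ divisible by no variable. Then

$$(GH)^*=G^*H^*,\qquad(G+H)^*=MG^*+M'H^*$$

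for ordinary monomials $M,M'$. The degrees of the starred polynomials never decrease along the program, so all of them are at most $|E|$. Each can thus be computed from its predecessors in $O(|E|)$ operations. The output is its starred version times an ordinary monomial.

Third, for every gate and every $E'\subseteq E$, compute the part consisting of the monomials with exactly one variable from each window of $E'$ and no others. Call $E'$ the *type* of the new gate. This costs a factor $O(3^{|E|})$.

A monomial of the output of type $E$ has the form $\prod_ez_{y_e}$, where $y\in nQ$ is a coordinate permutation of a flow of value $n$. By the choice of $Q$, we have $y\in nA$. Consequently, the output has positive coefficients, and its monomials are exactly those with $y\in S$.

*Step 4: counting.* For each $y\in S$, fix a derivation tree of its monomial, following one argument at each sum and both at each product. Its variable leaves correspond bijectively to $E$. The subtree that connects them, with nodes of degree two suppressed, is a decomposition.

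By Lemma 6, the derivation contains a product gate whose arguments have types $E_1,E_2$ such that (A.1) is at least $\kappa(N)$, where $E_3=E\setminus(E_1\cup E_2)$. Assign $y$ to this gate.

Suppose that $y$ and $y'$ are assigned to the same gate. In the derivation of $y$, replace the derivation of the first argument by the one used for $y'$. The result is again a monomial of the output, hence a flow of value $n$. So the restriction of $y'-y$ to $E_1$ is a circulation. The same holds for $E_2$, and by subtraction for $E_3$. Therefore

$$y'-y\in V(E_1)\oplus V(E_2)\oplus V(E_3),$$

a space of dimension at most $d-\kappa(N)$. An affine space of dimension $r$ contains at most $(n+1)^r$ points of $\{0,\dots,n\}^E$. Each gate thus receives at most $(n+1)^{d-\kappa(N)}$ points of $S$, and the theorem follows from (A.3). □

### Proof of Theorem 3 (matrix multiplication)

Only inner nodes need new treatment. The polynomial $P(x,y)=\prod_{k,l}B(x_ky_l)$ has degree at most $Kn$ in each variable. Its coefficients are therefore fixed linear combinations of its values on the grid with coordinates in $\{0,\dots,Kn\}$. Transforming $\varphi$ one coordinate at a time, in $O_K(n^{K+1})$ operations, gives a function $\hat\varphi$ on the grid such that

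$$\sum_\lambda b(\lambda)\mathcal L_i(\lambda)x^\lambda=\sum_\mu\varphi(\mu)[y^\mu]P(x,y)=\sum_y\hat\varphi(y)P(x,y).$$

It suffices to evaluate this at every grid point $x$ and interpolate in the same way.

Put $s=\lceil2K/3\rceil$. Let $I$ consist of $s$ of the $x$-variables and $J$ of $s$ of the $y$-variables, taking all of them if there are fewer. The set $D$ of remaining variables has size at most $2(K-s)\le s$.

Every factor involving $J$ depends only on $D\cup J$ or only on $J\cup I$. The sum over $J$ is thus a product of two matrices with dimensions $O_K(n^s)$, which costs $O_K(n^{2.38s})$ by [14]. The remaining factors and summations involve only $D\cup I$ and cost $O_K(n^{2s})$. □

### Proof of Theorem 4 (one nonbinary variable)

We first show that binary subtrees can simulate arbitrary weights. We then use weighted leaves to read the frequencies at the root.

A *weight* at a binary node is a function $\varphi(s)$ of the number $s$ of data vectors in which the node takes its first value. Let $Z$ denote the sum (1) with each term multiplied by all the weights. Define

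$$p_h(t)=\frac1{b_h}\sum_{j=0}^hb_jb_{h-j}t^j,\qquad\Phi_\lambda(t)=\prod_kp_{\lambda_k}(t).$$

By the derivation of (2), a binary leaf with weight $\varphi$ sends the message

$$\langle\varphi,\Phi_\lambda\rangle=\sum_s\varphi(s)[t^s]\Phi_\lambda(t).\tag{A.4}$$

The polynomials $p_h$ and $\Phi_\lambda$ are palindromic, with constant term $1$. Symmetrizing $\varphi$ therefore does not change (A.4). We identify symmetric weights with functions on $R=\{0,\dots,\lfloor n/2\rfloor\}$. Attaching a leaf of weight $\varphi$ to a binary node multiplies the weight of that node by

$$(T\varphi)(r)=\langle\varphi,p_rp_{n-r}\rangle.$$

**Lemma 7.** *Let $n$ exceed an absolute constant. For a $K$-valued root with binary leaves carrying weights in $\mathbb Q(\mathrm i)$, the sum $Z$ can be computed in time polynomial in $n$, $K$, and the length of the list of weights, using an oracle for $\mathcal C(\mathcal G,n)$ with $\mathcal G\in\mathcal T_K$ and the same $n$.*

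*Proof.* We use interpolation and Chinese remaindering, standard devices in counting reductions since [18]. The number $(n!)^{nm}\hat P(\mathbf x^n)$ is an integer. For rational weights, $Z$ therefore has a known denominator and polynomial length. It can be recovered from its residues modulo polynomially many primes $p>n$ of polynomial magnitude. These primes can avoid the divisors of any given integer of polynomial length. Constant factors in weights can be ignored.

We need two explicit functions. The first is

$$v(r)=[t^1]\,p_rp_{n-r}=f(r)+f(n-r),$$

where $f(0)=0$, $f(1)=1$, and $f(h)=(1-1/h)^{h-1}$ for $h\ge2$. The function $x\ln(1+1/x)$ is strictly concave and increases to $1$. So, for $h\ge1$, $f$ is strictly convex and decreases to $1/e$, with $f(2)=1/2$. It follows that $v$ is strictly decreasing and greater than $2/e$ on $R\setminus\{0\}$, while $0<v(0)\le1/2$. Hence $v$ is positive and injective on $R$, and

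$$4/3<v(1)\le2,\qquad v(r)\le1\quad(r\in R,\ r\ne1).\tag{A.5}$$

The second is the message of an unweighted leaf, $w(r)=\gamma_r\gamma_{n-r}$, where $\gamma_h=p_h(1)$. We have $\gamma_0=1$, $\gamma_1=2$, and $\gamma_h\ge2+f(h)>2.36$ for $h\ge2$. Also $\gamma_h=\sqrt{\pi h/2}+O(1)$ by [5, equation (20)].

Choose $r_0$ such that $\gamma_r\ge4$ for all $r\ge r_0$. For $r<r_0$, the ratio $w(r)/w(0)$ tends to $\gamma_r$ as $n$ grows. For $r_0\le r\le n/2$, it is eventually at least $4\cdot0.7$. Thus, for large $n$,

$$1.9\le\frac{w(1)}{w(0)}\le2.1,\qquad\frac{w(r)}{w(0)}\ge2.3\quad(r\in R,\ r\ge2).\tag{A.6}$$

We now enlarge the class of permitted weights in four polynomial-time steps.

*Step 1: integer powers of $w$.* Use primes $p$ at which all values of $w$ are units. Modulo $p$, a weight $w^a$ with $a\in\mathbb Z$ is realized by attaching $a\bmod(p-1)$ unweighted leaves.

*Step 2: weights supported on two points.* Let $\chi_u(0)=1$, $\chi_u(1)=u$, and $\chi_u(r)=0$ for the other $r\in R$. Suppose that some nodes carry weights $\chi_u^{j_i}$, with the $j_i\ge1$ given in unary. We compute the polynomial $Z(u)$, whose degree is at most $J=\sum_ij_i$.

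Put $\theta=w(0)/w(1)$ and $\tilde w=\frac12T\big((w(0)/w)^a\big)$. By (A.6),

$$\tilde w(r)=1+\theta^av(r)+\eta(r),\qquad0\le\eta(r)\le2.3^{-a}w(r).$$

Since $w(r)=O(n)$, we can choose $a=O(\log n)$ so that $\theta^a\le1/3$ and $\eta\le\theta^a/6$. Then $1\le\tilde w\le2$, and (A.5) gives $\tilde w(1)\ge\tilde w(r)+\theta^a/6$ for $r\ne1$. In particular, $\tilde w$ is largest at $1$, and

$$1+n^{-O(1)}\le\tilde w(1)/\tilde w(0)\le2.$$

Given $d\ge1$ and $\ell\in\{0,\dots,J\}$, let

$$\psi_\ell=\big(\tilde w/\tilde w(0)\big)^k\big(w/w(0)\big)^{-d},$$

where $k$ is the least positive integer for which $u_\ell:=\psi_\ell(1)\ge4^\ell$. Then $k\le n^{O(1)}(d+J)$, and

$$\psi_\ell(0)=1,\qquad4^\ell\le u_\ell\le2\cdot4^\ell,\qquad0<\psi_\ell(r)\le u_\ell\,1.09^{-d}\quad(r\ge2).$$

Powers of $\psi_\ell$ are available by Step 1, since each factor $\tilde w$ is supplied by a leaf of weight $w^{-a}$.

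Using $\psi_\ell$ in place of $\chi_{u_\ell}$ gives $Z(u_\ell)$ with error at most $K^n2^{nm}u_\ell^J1.09^{-d}$, where $m$ counts the nodes before the replacement. The points $u_\ell$ are at distance at least one from each other and are at most $2\cdot4^J$. Lagrange interpolation therefore amplifies errors by at most $2^{O(J^2)}$. The coefficients of $Z(u)$ are multiples of $(n!)^{-nm}$, so a polynomially large $d$ lets us recover them by rounding.

*Step 3: weights $\chi_{u_i}$ with arbitrary nonzero rational $u_i$.* Use primes $p$ at which all $u_i$ are units. By exhaustive search, find a primitive root $\zeta$ and exponents $1\le j_i<p$ with $u_i\equiv\zeta^{j_i}$. Then $\chi_{u_i}\equiv\chi_\zeta^{j_i}\pmod p$, and Step 2 applies.

*Step 4: arbitrary weights.* Since $T\chi_u=2(1+uv)$, attaching a leaf supplies the factor $v-\alpha$ for any nonzero rational $\alpha$. Given a rational weight $\varphi$, put

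$$\delta_s=\varphi(s)\Big/\prod_{s'\in R\setminus\{s\}}(v(s)-v(s')).$$

For every $r\in R$,

$$\prod_{s\in R}\big(v(r)-v(s)+\varepsilon\delta_s\big)=\varepsilon\varphi(r)+O(\varepsilon^2).$$

Make this replacement at each of the $m-1$ original leaves. The required sum is the coefficient of $\varepsilon^{m-1}$. We find it by interpolation at values of $\varepsilon$ for which no $v(s)-\varepsilon\delta_s$ vanishes. For weights in $\mathbb Q(\mathrm i)$, replace $\mathrm i$ by an indeterminate and interpolate once more.

Steps 4, 2, and 1 each add one level to the tree, so the final depth is at most four. □

Call a frequency vector $\lambda=(\lambda_1,\dots,\lambda_K)$ *balanced* if all its entries lie in $[3n/(4K),5n/(4K)]$. Call it *regular* if it is balanced and all its entries are even.

**Lemma 8.** *For every even $h\in[3n/(4K),5n/(4K)]$, one can compute in time $O_K(n^{O(1)})$ a rational weight $\varphi_h$ such that, for all regular $\lambda$,*

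$$\langle\varphi_h,\Phi_\lambda\rangle=\#\{k:\lambda_k=h\}+O_K(1/n).$$

*Proof.* We use the following integral representation [19]. If $\vartheta$ is uniform on $(0,\pi)$ and

$$X=\frac{\sin\vartheta}{\vartheta}\,e^{\vartheta\cot\vartheta-1}\in(0,1),$$

then $\mathbb EX^j=e^{-j}b_j=:\beta_j$ for all $j\ge0$.

Let $Y$ be an independent copy of $X$, and put $G(t)=\mathbb E(1-tY)^{-1}$. We consider only $t$ with $|t|=1$ and $\operatorname{Re}t\le0$. There $|1-tY|\ge1$, so $|G|\le1$ and $G$ is 1-Lipschitz. Also $\operatorname{Re}G\ge1/2$.

Summing a geometric series gives

$$\beta_jp_j(t)=\mathbb E\frac{X^{j+1}-(tY)^{j+1}}{X-tY}=\mathbb E\Big[X^j\frac X{X-tY}\Big]+t^j\,\mathbb E\Big[Y^j\frac Y{Y-\bar tX}\Big].$$

Since $|X-tY|\ge Y$, we have

$$\Big|\frac X{X-tY}-\frac1{1-tY}\Big|=\frac{Y(1-X)}{|X-tY|\,|1-tY|}\le1-X,$$

and symmetrically for the second term. Moreover,

$$\mathbb E[X^j(1-X)]/\beta_j=1-(1+1/j)^j/e\le1/(2j).$$

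It follows that

$$|p_j(t)-G(t)-t^jG(\bar t)|\le1/j\qquad(j\ge1).\tag{A.7}$$

Let $t_\ell=\mathrm ie^{\pi\mathrm i\ell/n}$ for $0\le\ell<n$, and consider

$$\frac1n\sum_\ell\frac{\Phi_\lambda(t_\ell)\,t_\ell^{-h}}{G(t_\ell)^{K-1}G(\bar t_\ell)}.\tag{A.8}$$

Put $\rho(t)=G(\bar t)/G(t)$ and $\lambda_I=\sum_{k\in I}\lambda_k$. By (A.7), for regular $\lambda$ the expression (A.8) equals

$$\sum_{I\subseteq\{1,\dots,K\}}\frac1n\sum_\ell\rho(t_\ell)^{|I|-1}t_\ell^{\lambda_I-h}+O_K(1/n).$$

For $I=\{k\}$, the exponent is even and has absolute value at most $n$. The inner average is then $1$ if $\lambda_k=h$ and $0$ otherwise.

For $|I|\ne1$, we have $n/(4K)\le|\lambda_I-h|\le n$. The partial sums of the geometric sequence $t_\ell^{\lambda_I-h}$ therefore have modulus at most $4K$. The sequence $\rho(t_\ell)^{|I|-1}$ has modulus one and total variation $O(K)$. By summation by parts, the inner average is $O_K(1/n)$.

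It remains to make the weight rational. As $X$ is monotone in $\vartheta$, a Riemann sum with $O(n)$ points gives $G(t_\ell)$ to within $1/(4n)$. Using these approximations changes (A.8) by $O_K(1/n)$, because $\Phi_\lambda(t_\ell)=O_K(1)$. Write the resulting functional in the form (A.4), take real parts, and round its coefficients to within $(n+1)^{-K-1}$. The coefficients of $\Phi_\lambda$ are nonnegative and sum to at most $(n+1)^K$, so rounding adds an error of at most $1/n$. □

We can now prove the theorem. Let $C\ge1000K$ be a sufficiently large integer depending only on $K$. Encode the element $a\in\{0,\dots,q-1\}$ by the frequency $h_a=2(Cq+a)$. For each $\sigma\in\{0,\dots,K(q-1)\}$, we count the hitting tuples with sum $\sigma$, using the sample size $n=2(KCq+\sigma)$. Note that $|Kh_a/n-1|\le1/C$.

Define $\Psi(\lambda)=b_n/b(\lambda)$ if $\lambda$ encodes a hitting tuple, and $\Psi(\lambda)=0$ otherwise. The required count is

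$$\sum_\lambda\frac{b(\lambda)}{b_n}\Psi(\lambda).\tag{A.9}$$

If $\Psi$ is replaced by a product of leaf messages, (A.9) becomes a sum $Z$ as in Lemma 7. Since $\sum_\lambda b(\lambda)/b_n\le K^n$, it suffices to approximate $\Psi$ uniformly by such a product to within $2\varepsilon$, where $\varepsilon=K^{-n}/8$.

*Three kinds of messages.* We can write $\Psi=b_n\prod_jF_j(N_j)$ with at most $2q+1$ factors, where $N_j(\lambda)$ counts the entries of $\lambda$ in a subset of $\{h_0,\dots,h_{q-1}\}$:

- One factor tests that the count for the whole set is $K$.
- One factor for each given subset tests that its count is positive.
- One factor for each singleton $\{h_a\}$ equals $b_{h_a}^{-N_j}$.

Adding the weights of Lemma 8 gives leaf messages $M_j$ with $|M_j-N_j|=O_K(q/n)$ on regular vectors. For large $C$, this error is at most $1/4$.

Next, let $M'=\Phi_\lambda(-1)/(2G(-1))^K$. A palindromic polynomial of odd degree vanishes at $-1$, so $M'=0$ if $\lambda$ has an odd entry. By (A.7), $M'\in[3/4,5/4]$ on regular vectors.

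Finally, let $M''=\Phi_\lambda(1)/(\pi n/(2K))^{K/2}$. With $x_k=K\lambda_k/n$, the estimate for $\gamma_h$ gives, uniformly in $\lambda$,

$$M''=\prod_k\sqrt{x_k}+O_K(n^{-1/2})=\prod_k\sqrt{x_ke^{1-x_k}}+O_K(n^{-1/2}).$$

Each factor of the last product is at most $1$, and is below $0.987$ if $|x_k-1|\ge1/4$. Thus, for large $C$, we always have $M''\in[0,2]$. Moreover, $M''\le0.99$ on unbalanced vectors, and $M''\ge0.998$ wherever $\Psi\ne0$. These statements remain true when the denominators of $M'$ and $M''$ are replaced by rational approximations of relative error $1/n$.

*Amplification.* The polynomial $\sum_{j\ge x_0D}\binom Djx^j(1-x)^{D-j}$ maps $[0,1]$ into itself. By Hoeffding's inequality, it is within $e^{-2D(x-x_0)^2}$ of the step function at $x_0$. After rescaling, it therefore approximates a step to $P$ bits outside a fixed gap, with degree $O_K(P)$. Linear combinations of such steps give polynomials $Q_j$ that approximate $F_j(\ell)$ on $[\ell-1/4,\ell+1/4]$ for each $\ell=0,\dots,K$.

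Choose the $Q_j$ so that $\Psi_1=b_n\prod_jQ_j(M_j)$ is within $\varepsilon/3$ of $\Psi$ on regular vectors. The coefficients give a bound $\Lambda_1$, of polynomial length, for $|\Psi_1|$ on all vectors.

Let $Q':[0,2]\to[0,1]$ approximate the step at $1/2$, with error $\varepsilon/(3\Lambda_1)$ outside $(1/4,3/4)$. Then $\Psi_2=Q'(M')\Psi_1$ is within $2\varepsilon/3$ of $\Psi$ on all balanced vectors. Bound $|\Psi_2|$ on all vectors by $\Lambda_2$ in the same way.

Let $Q'':[0,2]\to[0,1]$ approximate the step at $0.994$, with error $\varepsilon/(3\Lambda_2)$ outside $(0.99,0.998)$, and put $\Psi_3=Q''(M'')\Psi_2$. There are three cases.

- On unbalanced vectors, $\Psi=0$ and $|\Psi_3|\le\varepsilon/3$.
- On balanced vectors with $\Psi=0$, we have $|\Psi_3|\le|\Psi_2|\le2\varepsilon/3$.
- Where $\Psi\ne0$, we have $|\Psi_3-\Psi_2|\le\varepsilon/3$.

Hence $|\Psi_3-\Psi|\le\varepsilon$ everywhere.

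*Factorization.* A rational polynomial can be factored into complex linear factors to $P$ bits in time polynomial in $P$ and its length [20]. Do this for $Q'$, $Q''$, and all $Q_j$, with coefficients in $\mathbb Q(\mathrm i)$. Polynomially many bits suffice to change $\Psi_3$ by at most $\varepsilon$. An affine function of a leaf message is again a leaf message, because $[t^0]\Phi_\lambda=1$. We have thus obtained the required product. Lemma 7 evaluates its sum, and rounding to the nearest integer gives (A.9).

All degrees, lengths, and running times above are bounded by a computable function of $K$ times a fixed power of $q$, and $n=O_K(q)$. Summing over $\sigma$ completes the proof. □
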